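# Chance level in data with nested subclasses: A distribution-free floor for the best linear classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested subclasses, such as subjects or repeated stimuli, allow a classifier to exceed 50% accuracy when the class labels carry no information. This bias has been calculated for Gaussian subclasses projected onto one axis. We ask how small it can be when the subclasses may have any shape and arrangement. We consider $n$ subclasses in $d$ dimensions and assume only that their trial distributions give no mass to hyperplanes. Under random relabeling of the subclasses into two equal classes, we prove that the accuracy of the best linear classifier is stochastically at least $\frac12+\frac12\sqrt{\kappa/n}\,\chi_d$, up to a mean error of order $((d/n)\log(en/d))^{3/4}$. Here $\chi_d$ is a chi variable, and $\kappa$ is the smallest intraclass correlation of a linear median split. In every dimension, this floor is attained asymptotically for all sufficiently small $\kappa$. For noise-free subclasses in general position and $2\le d\le n/2$, the bias has order $\sqrt{d/n}$ for every arrangement. We determine its minimum within a factor of two when $1\ll d\ll n$. The mean-difference classifier has no such floor, and its bias can be negative.

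## Author summary

Trials from the same subject or stimulus resemble each other, and a classifier can exploit this even when the experimental conditions do not differ. One might hope that the resulting inflation of accuracy is much smaller in real data than in Gaussian simulations. We show that this hope is unfounded for a classifier that maximizes accuracy. If the subclasses are distinguishable in every direction of feature space, no arrangement of them can push chance level below a floor that grows with the square root of the number of features. The reason is topological and does not depend on a model of the data.

## Introduction

In multivariate pattern analysis, a correct classification rate (CCR) above chance is taken as evidence that two conditions differ. Jamalabadi et al. [1] showed that chance level can exceed 50% when each condition consists of $K$ nested subclasses. For Gaussian subclasses on one axis and the mean-difference classifier, they obtained the null expectation

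$$\mathrm{CCR}=1-\frac1\pi\arctan\sqrt{2\left(\frac{K}{\mathrm{ICC}}-1\right)},\tag{1}$$

where ICC is the intraclass correlation. Their simulations show a larger bias in higher dimensions. They expect some bias in every data set with distinct subclasses, and they recommend a null distribution built by relabeling whole subclasses.

This raises a question that a calculation in one model cannot settle. Given how distinguishable the subclasses are, how low can that null distribution lie? Subclass centroids might be clustered, heavy-tailed or confined to a curve. The noise might also differ from one subclass to the next.

Existing theory mostly bounds the bias from above. Vapnik–Chervonenkis (VC) theory gives an upper bound of order $\sqrt{d/n}$, where $n=2K$ [2, 3]. Matching lower bounds are proved for specially chosen distributions [4, 5], and statistical physics treats randomly placed points [6]. The closest result we know that holds for every arrangement is Cover's count of the separable labelings of points in general position [7]. Related shattering arguments appear in [8]. Counting alone cannot give a floor of order $\sqrt{d/n}$. Two opposite Hamming balls of radius $d$ contain at least as many labelings as Cover's count, yet they fit random labels with an advantage of only $O(d/n+n^{-1/2})$.

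We use instead the fact that linear classifiers form a sphere on which opposite points make opposite decisions. This symmetry has been used for lower bounds on replicable learning [9, 10]. We combine it with Gromov's waist inequality [11], in the form proved for odd maps by Akopyan and Karasev [12]. The outcome is a floor for the whole null distribution. It allows for trial noise, and its leading constant cannot be improved.

## Results

Subclass $i\in\{1,\dots,n\}$ is described by the distribution $F_i$ of its trials in $\mathbb R^d$. Unless stated otherwise, each $F_i$ gives probability zero to every hyperplane. A point $u=(w,b)$ of the unit sphere $S^d\subset\mathbb R^{d+1}$ defines the classifier $h_u(z)=\operatorname{sign}(\langle w,z\rangle+b)$. Its mean decision on subclass $i$ is

$$x_i(u)=\int h_u\,dF_i .$$

The map $x:S^d\to[-1,1]^n$ is continuous, and it is odd: $x(-u)=-x(u)$. For a labeling $\varepsilon\in\{\pm1\}^n$, the best linear accuracy on new trials from the same subclasses is

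$$\mathrm{CCR}^*(\varepsilon)=\frac12+\frac1{2n}\max_u\langle\varepsilon,x(u)\rangle .$$

We consider two relabeling schemes, indexed by a number of groups $j$. In both, a uniformly random half of each group receives the label $+1$, independently across groups.

- For $j=1$, all subclasses form one group. We call the mean of $\mathrm{CCR}^*-\frac12$ the *bias* $B$ of the data set.
- For $j=2$, the groups are the two original classes, and $K$ is even. This is the balanced block permutation of [1].

Let $Z_j$ be the set of $u$ for which $x(u)$ sums to zero on each group. These classifiers bisect the trials of every group. For $j\le d$, the set $Z_j$ is nonempty by the Borsuk–Ulam theorem. We define

$$\kappa_j=\min_{u\in Z_j}\frac1n\sum_i x_i(u)^2 .$$

A bisecting decision has total variance 1 and between-subclass variance $\frac1n\sum_ix_i(u)^2$. Thus $\kappa_j$ is the smallest ICC of such a decision, and $\kappa_2\ge\kappa_1$.

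We write $\chi_m$ for the length of a standard normal vector in $\mathbb R^m$, $\chi_m(p)$ for its $p$-quantile, and $\mu_m\sim\sqrt m$ for its mean. The letter $C$ denotes absolute constants.

### Example 1: A data set with an explicit null distribution

Let $v_1,\dots,v_n$ run equally often through the signed coordinate vectors $\pm e_1,\dots,\pm e_d$. Let $\varphi$ be the standard normal density, let $\theta=z/|z|$, and put $c_d=\mathbb E_\varphi|\theta_1|$. For $0<\gamma<1$, give subclass $i$ the density

$$\varphi(z)\,\bigl(1+\gamma\langle v_i,\theta\rangle\bigr).$$

The pooled trials are standard normal, so the bisecting hyperplanes are those with $b=0$. For these, $x_i=\gamma c_d\langle v_i,w\rangle$, and hence $\kappa_1=\gamma^2c_d^2/d$.

If $\sum_i\varepsilon_i=0$, any classifier $h$ has $\langle\varepsilon,x\rangle=\gamma\langle\sum_i\varepsilon_iv_i,\mathbb E_\varphi[h\theta]\rangle$. The vector $\mathbb E_\varphi[h\theta]$ has length at most $c_d$, and hyperplanes through the origin attain this length in every direction. Therefore

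$$\mathrm{CCR}^*(\varepsilon)=\frac12+\frac12\sqrt{\frac{\kappa_1}{n}}\;\Bigl|\sqrt{d/n}\sum_i\varepsilon_iv_i\Bigr| .\tag{2}$$

The last factor tends in distribution to $\chi_d$. We will see that, to leading order, no data set with the same $\kappa_1$ has a lower null distribution.

### Example 2: The mean-difference classifier can fall below chance

The classifier behind Eq 1 assigns $z$ to the nearer class mean. Its decision is $\operatorname{sign}\langle z-\bar z,S\rangle$, where $z_i$ are the subclass centroids, $\bar z$ is their mean, and $S=\sum_i\varepsilon_iz_i$. For odd $q$, take noise-free subclasses at

$$z_1=(\Lambda,1),\qquad z_2=z_3=\Bigl(-\frac{\Lambda}{q+2},1\Bigr),\qquad z_4=\dots=z_{q+3}=\Bigl(-\frac{\Lambda}{q+2},-\frac4q\Bigr),$$

and place all others at the origin.

For large $q$, and then large $\Lambda$ and $n$, the accuracy averaged over all equal splits is strictly *below* 50% (Appendix E). This persists when the centroids are moved into general position and slight noise is added, in which case $\kappa_1$ is close to 1. A distribution-free floor therefore cannot hold for every linear training rule, and we state it for the most accurate one.

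### Theory: A floor for the null distribution

**Theorem 1.** Let $j\in\{1,2\}$, $j\le d\le n$ and $m=d+1-j$. Let $F_1,\dots,F_n$ give no mass to hyperplanes, and let $Q(p)$ be the $p$-quantile of $\mathrm{CCR}^*$ under scheme $j$. Then

$$\int_0^1\left[\frac12+\frac12\sqrt{\frac{\kappa_j}{n}}\,\chi_m(p)-Q(p)\right]_+dp\;\le\;R,\qquad R=C\left(\frac dn\log\frac{en}{d}\right)^{3/4}.\tag{3}$$

In particular,

$$B\ \ge\ \frac{\mu_d}{2}\sqrt{\frac{\kappa_1}{n}}-R .\tag{4}$$

For fixed $d$ and $p\in(0,1)$, and uniformly over data sets,

$$Q(p)\ge\frac12+\frac12\sqrt{\frac{\kappa_j}n}\,\chi_m(p)-o(n^{-1/2}).$$

The proof is in Appendix A. If $\kappa_j$ stays bounded away from zero, the remainder is negligible relative to the mean floor whenever $d/n\to0$.

**Theorem 2.** Fix $j\in\{1,2\}$, $d\ge j$, $m=d+1-j$ and $0<\kappa<c_m^2/m$. There are data sets with $n\to\infty$ and $\kappa_j=\kappa$ for which $2\sqrt{n/\kappa}\,(\mathrm{CCR}^*-\frac12)$ converges in distribution to $\chi_m$ under scheme $j$, and its mean converges to $\mu_m$.

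The proof is in Appendix B. Thus neither the constant nor the degrees of freedom in Eq 3 can be raised.

Theorem 1 also gives a multivariate, distribution-free counterpart of Eq 1.

**Corollary 1.** Fix $d$. Let the subclasses of both classes be drawn independently from one population of trial distributions, each giving no mass to hyperplanes. Put $\kappa_\infty=\min\{\mathbb E\,x_1(u)^2:\mathbb E\,x_1(u)=0\}$. Then the true labeling satisfies

$$\mathbb E\,\mathrm{CCR}^*\ \ge\ \frac12+\mu_d\sqrt{\frac{\kappa_\infty}{8K}}-o(K^{-1/2}).\tag{5}$$

In the isotropic Gaussian model of [1], $\kappa_\infty=\frac2\pi\arcsin(\mathrm{ICC})$.

The proof is in Appendix B. For that model with $d=1$, the floor on the bias is $\frac1\pi\sqrt{\arcsin(\mathrm{ICC})/(2K)}$, while Eq 1 gives $\frac1\pi\sqrt{\mathrm{ICC}/(2K)}$ for large $K$. Their ratio tends to 1 as $\mathrm{ICC}\to0$. At low ICC, the value found in [1] is therefore asymptotically the *least* bias that the best linear classifier can have for the same $\kappa_\infty$.

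At the cost of a smaller bound, we can remove the remainder term and allow nonlinear classifiers.

**Theorem 3.** Let $2\le D\le n$, and let $(h_u)_{u\in S^D}$ be any family of classifiers whose mean decisions $x(u)$ are continuous and odd in $u$. Let $\lambda$ be the minimum of $\frac1n\sum_i|x_i(u)|$ subject to $\sum_ix_i(u)=0$. The best accuracy in the family, averaged over all equal splits, is at least

$$\frac12+\frac{\lambda}{16}\sqrt{\frac{D-1}{n}} .$$

The proof is in Appendix C. For linear classifiers, $D=d$ and $\lambda\ge\kappa_1$. If the $F_i$ have densities, the theorem also covers polynomial classifiers of degree at most $k$, with $D=\binom{d+k}{k}-1$.

### Application 1: Cross-validated accuracy

The floor carries over to the split-half cross-validation recommended in [1] when subclasses contain many trials.

**Corollary 2.** In the setting of Theorem 1, draw $2N$ independent trials from each subclass and place $N$ in each fold. Train by minimizing the number of errors over linear classifiers. Then Eq 3 holds for the quantiles of the cross-validated accuracy, taken jointly over trials and relabelings, with $R$ replaced by $R+C\sqrt{d/(nN)}$.

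The proof is in Appendix D. The leading term of the floor does not depend on $N$, so recording more trials cannot remove it.

To leading order, Eq 4 says that a bias of at most $\delta$ requires $K\ge\kappa_1\mu_d^2/(8\delta^2)$. The average ICC of 0.19 quoted in [1] corresponds to $\kappa_\infty\approx0.12$ in the Gaussian model. For any data with $\kappa_1=0.12$ and 100 features, the leading term reaches one percentage point only at about 15,000 subclasses per class.

### Application 2: Well-separated subclasses

When trial noise is negligible, each subclass is a point, and we use hyperplanes that avoid these points. The points are in *general position* if no $d+1$ of them lie on a hyperplane.

**Corollary 3.** Consider $n=2K$ noise-free subclasses in general position in $\mathbb R^d$.

(a) If $2\le d\le K$, then $\frac1{32}\sqrt{(d-1)/n}\le B\le C\sqrt{d/n}$.

(b) As $d/n\to0$, we have $B\ge(1-o(1))\,\mu_d/(2\sqrt n)$, uniformly over arrangements.

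(c) For the points $(t,t^2,\dots,t^d)$, $t=1,\dots,n$, we have $B\le(\sqrt{d+1}+\frac12)/\sqrt n$.

The proof is in Appendix D. The upper bound in (a) is classical. The lower bound shows that its worst-case order is attained by *every* arrangement in general position, however close to degenerate. For $1\ll d\ll n$, the least possible bias lies between $\frac12-o(1)$ and $1+o(1)$ times $\sqrt{d/n}$.

## Discussion

The growth of the subclass bias with dimension, observed in the simulations of [1], does not depend on Gaussian assumptions. Once every median split retains some between-subclass variance, the null distribution of the best linear accuracy lies above a scaled chi distribution, up to a lower-order error. This bounds the critical values of a block permutation test as well as its center. Theorem 3 also gives a precise form to the expectation in [1] that other classifier families are affected.

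Because $\kappa_j$ is a minimum over directions, one feature without subclass structure can make it vanish. The theorems can then be applied to any lower-dimensional linear projection of the data. Discarding features cannot increase $\mathrm{CCR}^*$, so the largest of the resulting floors is valid.

The results have several limitations. We have not evaluated the constant in $R$, so for small experiments only the weaker bound of Theorem 3 is numerically explicit. We prove that the floor is attained only for $\kappa<c_m^2/m$, and we have not closed the factor of two for noise-free subclasses. We make no claim for support vector machines, and Example 2 shows that the choice of training rule matters. Finally, the results for $j=2$ locate the reference distribution of the balanced permutation test. Whether that test holds its nominal level is a separate question [13].

## Materials and methods

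### Appendix A: Theorem 1

We use three published results.

**Waist inequality** [12, Theorem 4.1]. Let $f:S^\nu\to\mathbb R^k$ be continuous and odd, with $k\le\nu$. For every $t>0$, the $t$-neighborhood of $f^{-1}(0)$ has at least the volume of the $t$-neighborhood of an equatorial $S^{\nu-k}$. For $k=\nu$ this is the Borsuk–Ulam theorem.

**Packing bound** [2]. In a class of VC dimension $V$, and under any probability measure, at most $e(V+1)(2e/\delta)^V$ classifiers can pairwise disagree with probability greater than $\delta\in(0,1]$. Linear classifiers have $V=d+1$.

**Sampling without replacement** [14]. Let $\Sigma$ be the sum of $r$ numbers drawn without replacement from a list in $[-1,1]$ with mean zero. Then $\mathbb E\,e^{t\Sigma}\le e^{rt^2/2}$ for all real $t$.

Throughout, $g$ is a standard normal vector in $\mathbb R^n$, and $\xi$ is a vector of $n$ independent fair signs. We first put the waist inequality into the form we need.

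**Lemma 1.** Let $y:S^d\to\mathbb R^n$ and $\ell:S^d\to\mathbb R^j$ be continuous and odd, with $j\le d$. Suppose that $|y|\ge r>0$ on $Z=\ell^{-1}(0)$. Then $H=\max_{u\in Z}\langle g,y(u)\rangle$ stochastically dominates $r\chi_m$, where $m=d+1-j$.

*Proof.* Extend $y$ and $\ell$ to $\mathbb R^{d+1}$ as positively homogeneous maps of degree one. For $\tau>0$, consider the odd map

$$f(u,v)=(\tau v-y(u),\ \ell(u))\in\mathbb R^{n+j}$$

on the unit sphere $S^{d+n}$ of $\mathbb R^{d+1}\times\mathbb R^n$. A zero of $f$ has $u\ne0$, so the zero set is

$$\Gamma=\left\{\frac{(\tau u,\,y(u))}{\sqrt{\tau^2+|y(u)|^2}}:u\in Z\right\}.$$

Let $\Theta$ be uniform on $S^{d+n}$. Then $\max_{\sigma\in\Gamma}\langle\Theta,\sigma\rangle$ is the cosine of the distance from $\Theta$ to $\Gamma$. By the waist inequality, it stochastically dominates the same quantity for an equatorial $S^{m-1}$. That quantity is the length of the projection of $\Theta$ onto $\mathbb R^m$.

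Multiply both by an independent $\chi_{d+n+1}$ variable. For a standard normal vector $(g',g)$, this shows that $\max_{\sigma\in\Gamma}\langle(g',g),\sigma\rangle$ dominates $\chi_m$. Since $H\ge0$ by symmetry, this maximum is at most $(\tau|g'|+H)/r$. Hence

$$\mathbb P(H+\tau|g'|\ge rt)\ge\mathbb P(\chi_m\ge t)$$

for all $t$. Let $\tau\downarrow0$. ∎

*Proof of Theorem 1.* Write $\kappa=\kappa_j$ and $X=x(Z_j)$. Fix a nondecreasing 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$.

*Step 1: a finite set of classifiers.* Put $\rho=(dn)^{1/4}$. Choose a maximal subset of $X$ with mutual distances greater than $\rho$, and let $A\subset X$ be its union with its negative.

If $h_u$ and $h_{u'}$ disagree with pooled probability $\delta$, then $|x(u)-x(u')|^2\le4n\delta$. The packing bound with $\delta=\frac14\sqrt{d/n}$ gives

$$\log|A|\le L:=Cd\log(en/d),$$

where we take $C\ge1$. Set $M(v)=\max_{a\in A}\langle v,a\rangle\ge0$ and $\Delta=n^{1/4}L^{3/4}$.

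*Step 2: Gaussian labels.* Define

$$\phi_a(u)=(2\rho-|x(u)-a|)_+,\qquad y(u)=\frac{\sum_{a\in A}\phi_a(u)\,a}{\max\{\rho,\ \sum_{a\in A}\phi_a(u)\}} .$$

The map $y$ is continuous, and it is odd because $A=-A$.

For $u\in Z_j$, some $a$ lies within $\rho$ of $x(u)$, so $\sum_a\phi_a(u)\ge\rho$. Thus $y(u)$ is a convex combination of points of $A$ within $2\rho$ of $x(u)$. Consequently

$$|y(u)|\ge\sqrt{\kappa n}-2\rho,\qquad\langle g,y(u)\rangle\le M(g).$$

Apply Lemma 1, taking for $\ell(u)$ the group sums of $x(u)$. It shows that $M(g)$ dominates $(\sqrt{\kappa n}-2\rho)_+\,\chi_m$. This is trivial when the coefficient is zero. With $U=\sqrt{\kappa n}\,\chi_m$, and using $\mu_m\le\sqrt d$, we obtain

$$\mathbb E\psi(M(g))\ge\mathbb E\psi(U)-2\rho\sqrt d\ge\mathbb E\psi(U)-2\Delta .\tag{6}$$

*Step 3: independent signs.* We use Lindeberg's replacement method with a soft maximum, as in [15]. Put $\beta=(L/n)^{1/4}$ and

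$$M_\beta(v)=\beta^{-1}\log\sum_{a\in A}e^{\beta\langle v,a\rangle},\qquad\psi_\beta(t)=\mathbb E\,\psi(t+g_0/\beta),$$

where $g_0$ is standard normal. Then $0\le M_\beta-M\le L/\beta$ and $|\psi_\beta-\psi|\le1/\beta$.

For $1\le k\le4$, we have $|\psi_\beta^{(k)}|\le C\beta^{k-1}$. Also, $\partial_i^kM_\beta$ is $\beta^{k-1}$ times the $k$th cumulant of a variable with values in $[-1,1]$. By the chain rule,

$$|\partial_i^4(\psi_\beta\circ M_\beta)|\le C\beta^3 .$$

Replace the coordinates of $g$ by those of $\xi$, one at a time. The first three moments agree, so Taylor's theorem bounds the change in $\mathbb E\,\psi_\beta\circ M_\beta$ at each replacement by $C\beta^3$. Hence

$$|\mathbb E\psi(M(g))-\mathbb E\psi(M(\xi))|\le C(L/\beta+n\beta^3)\le C\Delta .\tag{7}$$

*Step 4: equal halves.* In each group $G$, let $s_G=\sum_{i\in G}\xi_i$. Flip a uniformly random set $J_G$ of $|s_G|/2$ of the majority signs. By permutation symmetry, the resulting labeling $\varepsilon$ follows scheme $j$. By the same symmetry, given only $s_G$, the set $J_G$ is a uniform subset of $G$ of its size.

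Every $a\in A$ sums to zero on $G$. The sampling inequality and the usual exponential bound for a maximum therefore give

$$\mathbb E\Bigl[\max_{a\in A}\Bigl|\sum_{i\in J_G}a_i\Bigr|\ \Big|\ s_G\Bigr]\le\sqrt{|s_G|\,L}.$$

There are at most two groups, and $\mathbb E\sqrt{|s_G|}\le n^{1/4}$. Thus

$$\mathbb E|M(\xi)-M(\varepsilon)|\le\mathbb E\max_{a\in A}|\langle\xi-\varepsilon,a\rangle|\le4n^{1/4}L^{1/2}\le4\Delta .\tag{8}$$

*Step 5: quantiles.* Put $W=2n(\mathrm{CCR}^*(\varepsilon)-\frac12)$, so that $W\ge M(\varepsilon)$. Eqs 6–8 give

$$\mathbb E\psi(U)-\mathbb E\psi(W)\le C\Delta .\tag{9}$$

Choose for $\psi'$ the indicator of $\{t\ge0:\mathbb P(U>t)>\mathbb P(W>t)\}$. The left side becomes

$$\int_0^\infty[\mathbb P(U>t)-\mathbb P(W>t)]_+\,dt .$$

Integrating the same region along the probability axis gives the integral of the positive part of the difference of the quantile functions. Division by $2n$ proves Eq 3. Dropping the positive part gives Eq 4.

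Finally, for $p'<p$, monotonicity of quantiles and Eq 3 imply

$$Q(p)\ge\frac12+\frac12\sqrt{\frac\kappa n}\,\chi_m(p')-\frac R{p-p'} .$$

For fixed $d$, we have $R\sqrt n\to0$. Letting $p'\uparrow p$ slowly proves the last assertion. ∎

### Appendix B: Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose $\gamma\in(0,1)$ with $\gamma^2c_m^2/m=\kappa$, and let $n$ be a multiple of $2jm$. For $j=1$, use Example 1.

For $j=2$, let $\theta$ be the direction of the first $m=d-1$ coordinates of $z$. Let the $v_i$ run equally often through $\pm e_1,\dots,\pm e_m$ within each original class, and let $\omega_i=\pm1$ denote that class. Give subclass $i$ the density

$$\varphi(z)\bigl(1+\gamma\langle v_i,\theta\rangle+(1-\gamma)\,\omega_i\operatorname{sign}z_d\bigr).$$

A classifier bisects both classes exactly when $\mathbb E_\varphi h_u=0$ and $\mathbb E_\varphi[h_u\operatorname{sign}z_d]=0$. These conditions say that $b=0$ and $w_d=0$, so $\kappa_2=\kappa$. A balanced relabeling has $\sum_i\varepsilon_i=\sum_i\varepsilon_i\omega_i=0$. The calculation of Example 1 then gives Eq 2, with $m$ and $\kappa_2$ in place of $d$ and $\kappa_1$.

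In both cases, $\sqrt{m/n}\sum_i\xi_iv_i$ converges in distribution to a standard normal vector, and its expected squared length is $m$. Apply Step 4 to the $2m$ vectors $\pm(\langle v_i,e_k\rangle)_{i\le n}$. It shows that replacing $\xi$ by $\varepsilon$ changes this normalized sum by $O(n^{-1/4})$ in mean. Both convergence claims follow. ∎

*Proof of Corollary 1.* By exchangeability, the expected accuracy of the true labeling is $\frac12+\mathbb EB$.

The functions $x_i$ are independent, identically distributed, bounded and continuous on $S^d$. By the uniform strong law of large numbers, the averages of $x_i$ and $x_i^2$ converge uniformly to their expectations, almost surely. Every limit point of sample-bisecting classifiers therefore satisfies $\mathbb E\,x_1(u)=0$, and $\liminf\kappa_1\ge\kappa_\infty$ almost surely. Eq 4 and Fatou's lemma give Eq 5.

In the Gaussian model, the population-bisecting hyperplanes pass through the common mean. Here $\mathbb E\,x_1(u)^2$ is the expected product of the decisions on two trials from one subclass. Their projections are jointly normal with correlation ICC, so Sheppard's formula gives $\frac2\pi\arcsin(\mathrm{ICC})$. ∎

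### Appendix C: Theorem 3

A set that meets every subspace of small codimension far from the origin must have large mean width. This is the principle of the low $M^*$-estimate [16]. We adapt its symmetrization proof [17] to measurements with disjoint supports.

*Proof.* Let $X=\{x(u):\sum_ix_i(u)=0\}$ and $\mathcal R=\mathbb E\max_{x\in X}\langle\xi,x\rangle$. Divide the subclasses into $D-1$ blocks $I_k$, each of size at most $s=2n/(D-1)$. Put $Y_k(x)=\sum_{i\in I_k}\xi_ix_i$.

Khintchine's inequality [18] states that $\mathbb E|\langle\xi,a\rangle|\ge|a|/\sqrt2$. Together with the Cauchy–Schwarz inequality, it gives, for every fixed $x\in X$,

$$\sum_k\mathbb E|Y_k(x)|\ge\frac1{\sqrt{2s}}\sum_i|x_i|\ge\frac{n\lambda}{\sqrt{2s}} .$$

For each realization of $\xi$, the Borsuk–Ulam theorem provides $u\in S^D$ at which $\sum_ix_i(u)$ and all $D-1$ block sums $Y_k(x(u))$ vanish. Let $\sigma_k$ be further independent fair signs. Then

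$$\begin{aligned}\frac{n\lambda}{\sqrt{2s}}&\le\mathbb E\max_{x\in X}\sum_k\bigl(\mathbb E|Y_k(x)|-|Y_k(x)|\bigr)\\&\le2\,\mathbb E\max_{x\in X}\sum_k\sigma_k|Y_k(x)|\\&\le2\,\mathbb E\max_{x\in X}\sum_k\sigma_kY_k(x)=2\mathcal R .\end{aligned}$$

The second inequality is symmetrization over independent blocks. The third is the contraction principle: applying a 1-Lipschitz function to each coordinate $t_k$ cannot increase $\mathbb E\sup_t\sum_k\sigma_kt_k$ [19].

Now couple $\xi$ to an equal split $\varepsilon$ as in Step 4, and let $\bar\xi$ be the mean of the $\xi_i$. Each majority sign is flipped with probability $|\bar\xi|/(1+|\bar\xi|)$, so

$$\mathbb E[\varepsilon_i\mid\xi]=\frac{\xi_i-\bar\xi}{1+|\bar\xi|}.$$

The set $X$ is symmetric and its elements sum to zero. Jensen's inequality therefore gives $\mathbb E\max_{x\in X}\langle\varepsilon,x\rangle\ge\mathcal R/2$. The mean accuracy exceeds $\frac12$ by at least

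$$\frac{\mathcal R}{4n}\ge\frac{\lambda}{8\sqrt{2s}}=\frac\lambda{16}\sqrt{\frac{D-1}n}.\qquad∎$$

### Appendix D: Corollaries 2 and 3

We use the VC bound [3]: for any $r$ points of $\mathbb R^d$, $\mathbb E\sup_u|\sum_{i\le r}\xi_ih_u(z_i)|\le C\sqrt{dr}$.

*Proof of Corollary 2.* Fix $\varepsilon$. For each fold, consider the largest absolute difference between empirical and true accuracy over all linear classifiers. By symmetrization and the VC bound, its expectation is at most $C\sqrt{d/(nN)}$.

The test accuracy of the training-error minimizer differs from $\mathrm{CCR}^*(\varepsilon)$ by at most twice this deviation on the training fold plus the deviation on the test fold. Since $\psi$ is 1-Lipschitz, Eq 9 holds for the cross-validated accuracy with an additional error $Cn\sqrt{d/(nN)}$. Step 5 completes the proof. ∎

*Proof of Corollary 3.* Replace each point $z_i$ by the distribution of $z_i+\zeta$, where $\zeta$ is uniform in a small ball. By general position, the radius can be chosen so that no hyperplane meets more than $d$ of the resulting balls. The new data set has $\lambda\ge\kappa_1\ge1-d/n$.

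Use the same $\zeta$ for all $i$. This writes $x(u)$ as an average of decision vectors of translated hyperplanes on the original points. Adding the noise therefore cannot increase $\mathrm{CCR}^*$. Theorem 3 now gives the lower bound in (a), and Eq 4 gives (b).

For the upper bounds, the coupling of Step 4 changes every $\langle\xi,x\rangle$ by at most $|\sum_i\xi_i|$, whose mean is at most $\sqrt n$. With the VC bound, this completes (a).

For (c), a linear classifier is the sign of a polynomial in $t$ of degree at most $d$. Its decision vector $x$ consists of at most $d+1$ constant stretches. We use a standard reflected random walk.

Put $c=\lfloor\sqrt{n/(d+1)}\rfloor$, and let $P_0$ be uniform on $\{0,\dots,c\}$, independently of $\xi$. Set $P_i=P_{i-1}+\xi_i$ if this stays in the range. Otherwise set $P_i=P_{i-1}$ and call step $i$ blocked. The uniform distribution is stationary, so each step is blocked with probability $1/(c+1)$.

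On each constant stretch, the sum of $x_i(P_i-P_{i-1})$ telescopes and is at most $c$. Each blocked step adds at most 1 to $\langle\xi,x\rangle$. Hence

$$\mathbb E\max_x\langle\xi,x\rangle\le(d+1)c+\frac n{c+1}\le2\sqrt{n(d+1)} .$$

Adding $\sqrt n$ and dividing by $2n$ proves (c). ∎

### Appendix E: Example 2

Here $\bar z=(0,-1/n)$. Write $T=\sum_{i\le q+3}\varepsilon_i$, and let $\mathcal E$ be the event that these $q+3$ signs are all equal. The first coordinate of $S$ vanishes on $\mathcal E$ and has the sign of $\varepsilon_1$ otherwise. The second coordinate is

$$S_2=\varepsilon_1+\varepsilon_2+\varepsilon_3-\frac4q\sum_{i=4}^{q+3}\varepsilon_i .$$

It never vanishes, because $q$ is odd.

The subclasses at the origin receive the decision $\operatorname{sign}S_2$, and their labels sum to $-T$. For large $\Lambda$ and outside $\mathcal E$, subclass 1 receives $\varepsilon_1$, while subclasses $2,\dots,q+3$ receive $-\varepsilon_1$. The number of correct minus incorrect decisions is then

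$$2-\varepsilon_1T-T\operatorname{sign}S_2 .$$

Both on and off $\mathcal E$, the number of correct minus incorrect decisions is $O(q)$.

As $n\to\infty$, the first $q+3$ labels become independent fair signs. In that limit, $\mathcal E$ has probability $2^{-q-2}$. Moreover, $\operatorname{sign}S_2=\operatorname{sign}(\varepsilon_1+\varepsilon_2+\varepsilon_3)$ except with probability at most $2e^{-q/32}$. As $q\to\infty$, the limiting expectation therefore tends to

$$2-1-\mathbb E|\varepsilon_1+\varepsilon_2+\varepsilon_3|=-\tfrac12 .$$

The mean accuracy is thus below 50% for suitable $q$, $\Lambda$ and $n$. None of the finitely many products $\langle z_i-\bar z,S\rangle$ is zero. All decisions are therefore unchanged by sufficiently small displacements of the centroids and sufficiently small bounded noise. As in Appendix D, these can be chosen so that $\kappa_1\ge1-2/n$. ∎
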